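# On the Accelerated Convergence Rates of Uncoupled Nash Equilibrium Seeking in Convex Potential Games with Unknown Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two uncoupled algorithms for games with a smooth convex potential, in Euclidean geometry. In the first, each player holds a private constant step size, small enough for the smoothness of the potential, and two momentum vectors that it averages whenever they disagree. No iteration counter is used. With instantaneous feedback and from any initial state, this rule attains the rate $O(1/k^2)$ if the equilibrium set is bounded. Under quadratic or Hölder growth around a unique equilibrium, it attains the optimal rates without knowing the growth, including $\exp(-ck/\sqrt\kappa)$ for condition number $\kappa$. The constants do not depend on the number of players. No step-size sequence prescribed independently of $\kappa$ attains this linear rate.

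The second algorithm covers quadratic growth around an arbitrary equilibrium set when the smoothness, the growth constant and the bound $d$ on the feedback delays are all unknown. Given a common counter and a crude bound $B$ on the problem parameters, it brings the play within $\varepsilon$ of an equilibrium in $O(d\sqrt\kappa(\ln(1/\varepsilon)+\ln^4B))$ stages.

## I. INTRODUCTION

In a game with a smooth convex potential, the Nash equilibria (NEs) are the minimizers of the potential. Equilibrium seeking is nevertheless harder than minimization, because the protocols must be *uncoupled*: a player sees only its own actions and partial gradients. It cannot evaluate the potential or the norm of the full gradient, and it sends no messages.

Huang and Hu [1] showed that uncoupled players can accelerate. Their algorithm, built on AGD+ [2], converges at the rate $O(1/k^2)$ and tolerates growing feedback delays at slower rates. All players must follow the same step-size sequence, and [1] asks whether heterogeneous or adaptive step sizes are possible. The question matters because this sequence sets the damping of the momentum. The right damping depends on the growth of the potential, which is a property of the whole game. Can players who choose their damping separately be as fast as a central optimizer that knows this growth?

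*Related Work:* Centralized methods adapt to unknown growth through restarts [3]–[5] or curvature estimates [6], and recent ones are optimal and parameter-free [7], [8]. They all use function values or norms of full vectors. The closest result that uncoupled players can implement is the prescribed restart schedule of Fercoq and Qu [9]. It needs synchronized restarts and loses a factor of order $\ln(\sqrt\kappa\ln(1/\varepsilon))$. The per-coordinate version of AGD+ in [10] adapts to unknown smoothness, but it keeps a common counter and its guarantee is $O(1/k^2)$. Ochoa and Poveda [11] give a numerical example in which uncoordinated resets make momentum slower than gradient play, and they coordinate the resets by communication.

With a known constant delay, holding each action until its feedback arrives is optimal among span-based methods [12]. A momentum method for a known fixed delay is developed in [13].

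Our first algorithm is related to conservative dynamics with resets [14], to the use of several momentum vectors [15], and to the impact damper of mechanics [16]. Our second borrows from Lepski's method [17] and from switching control [18].

*Contributions:* The main result, Theorem 1, is a contraction inequality for a time-invariant uncoupled rule with instantaneous feedback. It holds on all time windows of length at least four, with constants independent of the number of players. For a unique NE, it therefore yields the optimal rates under quadratic and Hölder growth simultaneously (Corollary 1). Each player needs only a step size that is small enough. Proposition 1 shows that prescribed step sizes cannot match the linear rate.

Theorem 2 treats quadratic growth with unknown smoothness, unknown bounded delays and possibly a continuum of equilibria. It obtains the optimal exponent up to a universal factor, at the price of a common counter and a large prefactor. Corollary 3 extends both algorithms to the growing delays of [1] when their exponent is known. We have not optimized the constants.

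*Basic Notations:* We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\operatorname{dist}$ for the Euclidean inner product, norm and distance. Superscripts index players, and a vector without a superscript is the stack over all players. Stages are numbered $k=0,1,\dots$ The letter $C$ denotes universal constants.

## II. PRELIMINARIES

### A. Problem setup

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X_i\subseteq\mathbb R^{n_i}$ to minimize a cost $J_i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X_i$. At stage $k$ all players act, and the feedback generated for player $i$ is $g^i_k=\nabla_iJ_i(x_k)$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, closed and convex.

**Assumption 2.** The game has a convex potential $\Phi$, so that $\nabla_iJ_i=\nabla_i\Phi$. The gradient $\nabla\Phi$ is $L$-Lipschitz on $\mathcal X$, and the set $\mathcal X_*$ of minimizers of $\Phi$ on $\mathcal X$ is nonempty.

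Summing the players' first-order conditions shows that $\mathcal X_*$ is the set of NEs. Let $\Phi_*$ be the minimum value.

### B. The projected step and its properties

Given step sizes $\eta_i>0$, put
$$(x,y)=\sum_i\langle x^i,y^i\rangle/\eta_i,\qquad \|x\|^2=(x,x).$$
We call the step sizes *admissible* if
$$\Phi(y)\le\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tfrac12\|y-x\|^2\qquad\text{for all }x,y\in\mathcal X.$$
Any private choices $\eta_i\le1/L$ are admissible.

Let $\Pi_i$ be the Euclidean projection onto $\mathcal X_i$, and let $\Pi$ apply these projections blockwise. We use the following form of the standard projected gradient inequality [19].

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and the step sizes are admissible. For any $z$, let $x=\Pi(z)$ and $y^i=\Pi_i(z^i-\eta_i\nabla_i\Phi(x))$. Then*
$$\Phi(y)-\Phi(u)\le\tfrac12\|z-u\|^2-\tfrac12\|y-u\|^2\qquad\text{for all }u\in\mathcal X.$$

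*Proof.* By convexity and admissibility, the left side is at most $\langle\nabla\Phi(x),y-u\rangle+\frac12\|y-x\|^2$. The optimality condition for $y$ bounds the first term by $(z-y,y-u)$. Nonexpansiveness gives $\|y-x\|\le\|y-z\|$. The resulting sum equals the right side. ∎

## III. NASH EQUILIBRIUM SEEKING WITH INSTANTANEOUS FEEDBACK

In Algorithm 1, a player moves without friction and carries a second velocity $q^i$, which can be pictured as that of a free auxiliary mass. When the two velocities disagree, both are replaced by their mean. We call this a *collision*. For scalar actions, a collision occurs unless the ratio of the two velocities lies strictly between $1/2$ and $2$.

> **Algorithm 1: NE Seeking with Private Collisions (Player $i$)**
>
> **Initialize:** $\eta_i>0$, $y^i_0\in\mathcal X_i$, and arbitrary $p^i_0,q^i_0\in\mathbb R^{n_i}$.
>
> **At each stage $k$:**
> 1. Play $x^i_k=\Pi_i(y^i_k+p^i_k)$ and receive $g^i_k$.
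> 2. Set $y^i_{k+1}=\Pi_i(y^i_k+p^i_k-\eta_ig^i_k)$ and $v^i_k=y^i_{k+1}-y^i_k$.
> 3. If $5\langle v^i_k,q^i_k\rangle\le2|v^i_k|^2+2|q^i_k|^2$, set $p^i_{k+1}=q^i_{k+1}=(v^i_k+q^i_k)/2$.
> 4. Otherwise, set $p^i_{k+1}=v^i_k$ and $q^i_{k+1}=q^i_k$.
>
> **Return:** $y^i_k$.

A restart discards momentum, so frequent private restarts can erase a slow collective motion. A collision dissipates energy but conserves the sum of the two velocities. This is why the collisions need no coordination.

We measure progress by the energy
$$E_k=\Phi(y_k)-\Phi_*+\tfrac12\|p_k\|^2+\tfrac12\|q_k\|^2.$$
It bounds the potential gap, and hence every player's gain from deviating at $y_k$. The actual play satisfies $\|x_k-y_k\|^2\le2E_k$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the players follow Algorithm 1 with admissible step sizes. Then $E_k$ is nonincreasing. For every $x_*\in\mathcal X_*$ and all integers $k\ge0$ and $T\ge4$,*
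$$E_{k+T}\le\Big(1-\frac1{402}\Big)E_k+\frac{R^2}{3T^2},\tag{1}$$
*where $R=\max\{\|y_k-x_*\|,\|y_{k+T}-x_*\|\}$.*

*Proof.* See Appendix A. ∎

The algorithm does not involve $T$, so the analysis can choose the window that suits the game.

**Corollary 1.** *In the setting of Theorem 1, fix $x_*\in\mathcal X_*$ and let $\mathcal S=\{x\in\mathcal X:\Phi(x)-\Phi_*\le E_0\}$. The following hold for all $k\ge1$.*

*(i) If $\|x-x_*\|\le R_0$ on $\mathcal S$, then*
$$E_k\le CR_0^2/k^2+CE_0e^{-k/C}.$$

*(ii) If $\Phi(x)-\Phi_*\ge\sigma\|x-x_*\|^\nu$ on $\mathcal S$, with $\sigma>0$ and $\nu>2$, then*
$$E_k\le C_\nu(\sigma^{1/\nu}k)^{-2\nu/(\nu-2)}+CE_0e^{-k/C},$$
*where $C_\nu$ depends only on $\nu$.*

*(iii) If $\Phi(x)-\Phi_*\ge\|x-x_*\|^2/(2\kappa)$ on $\mathcal S$, with $\kappa\ge1$, then*
$$E_k\le2E_0\exp\big(-k/(C\sqrt\kappa)\big).$$

*Proof.* See Appendix B. ∎

A finite $R_0$ exists whenever $\mathcal X_*$ is bounded. Parts (ii) and (iii) require a unique NE. If $\Phi$ is $\mu$-strongly convex and all $\eta_i\le1/L$, then (iii) holds with $\kappa=1/(\mu\min_i\eta_i)$. With step sizes of order $1/L$, the three rates have the best order possible for first-order methods in high dimension, even for centralized methods that know the growth [3], [20].

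Some adaptivity is necessary. Take $L=1$, $\Phi(x)=\lambda x^2/2$ on $\mathbb R$, and $x_0=1$. A method with coefficients prescribed independently of $\lambda$ returns $y_k=P_k(\lambda)$, where $P_k$ is a polynomial of degree at most $k$ and $P_k(0)=1$. This covers Euclidean AGD+ with any step-size sequence and any restart schedule. The following obstruction is of a kind known from the theory of fast decreasing polynomials [21].

**Proposition 1.** *Let $P_k$ be such polynomials, and let $\omega\ge0$ be continuous on $(0,1]$. Suppose that for every $\mu\in(0,1)$ there is $C_\mu$ such that $|P_k(\lambda)|\le C_\mu e^{-k\omega(\lambda)}$ for all $k$ and all $\lambda\in[\mu,1]$. Then*
$$\int_0^1\omega(\lambda)\lambda^{-3/2}\,d\lambda\le2\pi.$$

*Proof.* See Appendix B. ∎

Here $\kappa=1/\lambda$. Thus no prescribed sequence attains the exponent $c/\sqrt\kappa$ for all $\kappa$, or even the exponent $c/(\sqrt\kappa\ln(e\kappa))$.

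## IV. NASH EQUILIBRIUM SEEKING WITH FEEDBACK DELAYS

### A. The framework of delayed feedback

As in [1], the time-stamped feedback $(k,g^i_k)$ now reaches player $i$ after an integer delay $d^i_k\ge0$. It can be used to choose actions from stage $k+d^i_k+1$ onward. A player does not observe the delays of the others.

**Assumption 3.** There is an integer $d\ge1$ such that $d^i_k<d$ for all $i$ and $k$.

If $d$ is common knowledge, the players can run $d$ copies of Algorithm 1 in rotation, and Corollary 1 applies to each copy. We now treat the case where $d$, $L$ and the growth constant are all unknown.

**Assumption 4.** There is $\mu\in(0,L]$ such that $\Phi(x)-\Phi_*\ge\frac\mu2\operatorname{dist}(x,\mathcal X_*)^2$ on $\mathcal X$.

In this section $\kappa=L/\mu$. The NE need not be unique.

### B. Nash equilibrium seeking with unknown parameters

The players share the stage counter and a power of two $B\ge2^{10}$ such that
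$$\max\{N,\ L,\ 1/\mu,\ d,\ \operatorname{dist}(x_0,\mathcal X_*)\}\le B.\tag{2}$$

A *model* is a triple of powers of two: a step size $\eta\in[1/B,B]$, a damping $\gamma\in[1/B,1]$ and a block length $\ell\in[1,B]$. There are $M=O(\ln^3B)$ models. Fix a common numbering $h=1,\dots,M$ in which the rates $\lambda_h=\gamma_h/(100\ell_h)$ are nonincreasing. Model $h$ has the tolerance
$$r_h(k)=B^{7h}e^{-\lambda_hk}.$$

Each model recommends an action based on the actual history of play. Put $G^i_h(t)=\Pi_i(x^i_t-\eta_hg^i_t)$. For $k<\ell_h$, the recommendation is $\hat x^i_h(k)=x^i_0$. For $k\ge\ell_h$, it is
$$\hat x^i_h(k)=\Pi_i\big(G^i_h(t)+(1-\gamma_h)(G^i_h(t)-G^i_h(t'))\big),\tag{3}$$
where $t=\ell_h(\lfloor k/\ell_h\rfloor-1)$ and $t'=\max\{t-\ell_h,0\}$.

> **Algorithm 2: NE Seeking with Unknown Parameters and Delays (Player $i$)**
>
> **Initialize:** Play any $x^i_0\in\mathcal X_i$.
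>
> **At stage $k\ge1$:**
> 1. Set $w=x^i_{k-1}$.
> 2. For $h=1,\dots,M$ in order: if the feedback needed for $\hat x^i_h(k)$ has arrived, replace $w$ by its projection onto the ball with center $\hat x^i_h(k)$ and radius $r_h(k)$.
> 3. Play $x^i_k=w$.

Each projection moves $w$ along a segment toward a feasible point, so the play is feasible.

The players never identify the correct model. The models before it can only cause errors that it tolerates. It then drives the play to equilibrium quickly enough that the models after it never intervene.

**Theorem 2.** *Suppose that Assumptions 1–4 and (2) hold and the players follow Algorithm 2. Then the play converges to some $x_\infty\in\mathcal X_*$, and*
$$|x_k-x_\infty|\le B^{7M+6}\exp\Big(-\frac{k}{600\,d\sqrt\kappa}\Big).$$

*Proof.* See Appendix C. ∎

Accuracy $\varepsilon$ is thus reached in $O(d\sqrt\kappa(\ln(1/\varepsilon)+\ln^4B))$ stages. The first term matches the lower bound of [12], which holds in high dimension for methods whose iterates lie in the span of the received gradients.

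If only a returned profile must be accurate, $B$ can be dispensed with.

**Corollary 2.** *Suppose that Assumptions 1–4 hold. Run Algorithm 2 afresh from $x_0$ in phases of length $2^{10},2^{11},\dots$, taking $B$ to be the phase length. Let $y_k$ be the last profile of the last completed phase. Then*
$$\limsup_{k\to\infty}\frac1k\ln\operatorname{dist}(y_k,\mathcal X_*)\le-\frac1{2400\,d\sqrt\kappa}.$$

*Proof.* The last completed phase has length at least $k/4$, so it eventually satisfies (2). The logarithm of the prefactor in Theorem 2 is $O(\ln^4k)$. ∎

### C. Sublinear, linear and superlinear delays

Suppose instead, as in [1], that $d^i_k\le Dk^\alpha$ for $k\ge1$, with $D>0$ and $\alpha\ge0$. For $b>0$, define the grid
$$t_0=1,\qquad t_{n+1}=t_n+1+\lfloor bt_n^\alpha\rfloor,$$
and let $n_b(k)=\max\{n:t_n\le k\}$. To run an algorithm on the grid, the players hold its $n$-th action during the stages $t_n\le k<t_{n+1}$ and use only the feedback from stage $t_n$. This is the holding device of [12].

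**Corollary 3.** *Suppose that Assumptions 1 and 2 hold and $d^i_k\le Dk^\alpha$.*

*(i) For Algorithm 1 with admissible step sizes on the grid with $b=D$, Corollary 1 holds at stage $k$ with $k$ replaced by $n_D(k)$.*

*(ii) Suppose also that Assumption 4 and (2) hold, with $d=\lceil D\rceil$. For Algorithm 2 on the grid with $b=1$, the bound of Theorem 2 holds at stage $k$ with $k$ replaced by $n_1(k)$.*

*Proof.* In (i), the feedback from stage $t_n$ is usable at stage $t_{n+1}$. In (ii), every grid interval from $t_n$ onward is longer than $t_n^\alpha$, so this feedback is usable at stage $t_{n+\lceil D\rceil}$. ∎

For $\alpha<1$, $\alpha=1$ and $\alpha>1$ respectively, the increments of $t_n^{1-\alpha}$, $\ln t_n$ and $\ln\ln t_n$ have positive finite limits. Hence $n_b(k)$ has order $k^{1-\alpha}$, $\ln k$ and $\ln\ln k$. For bounded $\mathcal X$, the potential gap has the following upper bounds in order, where $c>0$ depends on $D$, $\alpha$ and $\kappa$.

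| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| [1], regime of $\alpha$ known | $k^{-(1-\alpha)}$ | $\ln\ln k/\ln k$ | $\ln\ln\ln k/\ln\ln k$ |
| Algorithm 1, $D$ and $\alpha$ known | $k^{-2(1-\alpha)}$ | $(\ln k)^{-2}$ | $(\ln\ln k)^{-2}$ |
| Algorithm 2, $\alpha$ and $B$ known, Assumption 4 | $\exp(-ck^{1-\alpha})$ | $k^{-c}$ | $(\ln k)^{-c}$ |

The gain in the second row comes from holding actions, and AGD+ on the same grid would share it. Algorithm 1 additionally attains the faster rates of Corollary 1 whenever they apply.

## V. CASE STUDY: ROUTING GAMES

In the routing game of [1], $\mathcal X_i$ is a scaled simplex of route flows, and $Ax$ is the vector of edge loads for the edge–route incidence matrix $A$. With edge costs $J_e$, the route travel times are the partial derivatives of
$$\Phi(x)=\sum_e\int_0^{(Ax)_e}J_e(\tau)\,d\tau,$$
whose minimizers are the Wardrop equilibria. Our proofs use the feedback only as a partial gradient of $\Phi$. Corollary 1(i) therefore applies to all nondecreasing Lipschitz edge costs.

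Suppose also that $J_e'\ge a>0$ between zero and the largest feasible load, as holds for increasing affine costs. Then all equilibria have the same load vector $Ax_*$, although the route flows are usually not unique. Hoffman's bound [22] gives $\Theta>0$ such that
$$\Phi(x)-\Phi_*\ge\frac a2|Ax-Ax_*|^2\ge\frac a{2\Theta^2}\operatorname{dist}(x,\mathcal X_*)^2\qquad\text{on }\mathcal X.$$
Thus Assumption 4 holds. The constant $\Theta$ depends on the routes of all players, so none of them can compute it alone. Under bounded delays, Algorithm 2 nevertheless drives the route flows to a single equilibrium at the accelerated linear rate.

## VI. CONCLUSIONS

With instantaneous feedback and admissible private step sizes, acceleration in smooth convex potential games does not require a common step-size sequence. For a unique NE, optimal adaptation to quadratic or Hölder growth requires no communication either. Under quadratic growth, a common counter further allows adaptation to unknown smoothness and bounded delays.

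Several questions remain open. We do not know whether a counter-free rule can adapt to unknown smoothness or private delays, or attain the optimal linear rate for a continuum of equilibria. Our results also do not cover the non-Euclidean mirror maps allowed in [1].

## APPENDIX

### A. Proof of Theorem 1

For each player, define
$$H^i_k=\frac{|v^i_k|^2+|q^i_k|^2}{2\eta_i},\qquad
\delta^i_k=\begin{cases}|v^i_k-q^i_k|^2/(4\eta_i)&\text{if $i$ collides at stage }k,\\0&\text{otherwise.}\end{cases}$$
Let $H_k$ and $\delta_k$ be the sums over players, and put $K_k=\frac12\|p_k\|^2+\frac12\|q_k\|^2$. Steps 3 and 4 of Algorithm 1 give
$$K_{k+1}=H_k-\delta_k,\qquad p_{k+1}+q_{k+1}=v_k+q_k.\tag{4}$$

The next lemma says that a player with much kinetic energy either dissipates a fixed fraction of it or travels far. It holds for arbitrary feedback.

**Lemma A.1.** *For every player $i$ and all integers $a\ge0$ and $T\ge1$, with $b=a+T$,*
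$$\sum_{k=a}^{b-1}H^i_k\le50T\sum_{k=a}^{b-1}\delta^i_k+\frac{25}{8T}\,\frac{|y^i_b-y^i_a|^2}{\eta_i}.$$

*Proof.* Drop the index $i$. All terms carry the factor $1/\eta_i$, which we also drop. A collision occurs at stage $k$ exactly when $\langle v_k,q_k\rangle\le\frac45H_k$. Let $S=\sum_{k=a}^{b-1}H_k$.

*Case 1: there is no collision in the window.* Then $q_k=q$ is constant, and $S\ge T|q|^2/2$. Hence
$$S\le\tfrac54\langle y_b-y_a,q\rangle\le\tfrac54|y_b-y_a|\sqrt{2S/T},$$
which gives $S\le25|y_b-y_a|^2/(8T)$.

*Case 2: there is a collision in the window.* At any collision stage $j$,
$$\delta_j=\tfrac12\big(H_j-\langle v_j,q_j\rangle\big)\ge H_j/10.$$
Thus $H_j\le10\delta_j$, and both $|q_j|^2$ and $|q_{j+1}|^2$ are at most $2H_j\le20\delta_j$.

At any other stage $k$ of the window, $2|v_k|^2+2|q_k|^2<5|v_k||q_k|$. This forces $|v_k|<2|q_k|$, so $H_k\le\frac52|q_k|^2$. Since $q$ changes only at collisions, $q_k$ equals $q_j$ or $q_{j+1}$ for some collision stage $j$ in the window. Therefore $H_k\le50\delta_j$.

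In Case 2, every term of $S$ is thus at most $50\sum_{j=a}^{b-1}\delta_j$. ∎

*Proof of Theorem 1.* Lemma 1 with $z=y_k+p_k$ and $u=y_k$ gives
$$\Phi(y_{k+1})+\tfrac12\|v_k\|^2\le\Phi(y_k)+\tfrac12\|p_k\|^2.$$
Adding $\frac12\|q_k\|^2$ and using (4), we obtain $E_{k+1}\le E_k-\delta_k$. In particular, $E_k$ is nonincreasing.

Fix a window from $a$ to $b=a+T$, and let $R=\max\{\|y_a-x_*\|,\|y_b-x_*\|\}$. Summing Lemma A.1 over the players and using $\|y_b-y_a\|\le2R$ yields
$$\sum_{k=a}^{b-1}H_k\le50T(E_a-E_b)+\frac{25R^2}{2T}.\tag{5}$$

We next bound the total energy in terms of the kinetic energy. Put $W_k=(p_k+q_k,\,y_k-x_*)$. The conservation law in (4) gives
$$(p_k-v_k,\,y_k-x_*)=W_k-W_{k+1}+(v_k+q_k,\,v_k).$$
Lemma 1 with $u=x_*$ therefore gives
$$\begin{aligned}
\Phi(y_{k+1})-\Phi_*&\le(p_k-v_k,\,y_k-x_*)+\tfrac12\|p_k\|^2-\tfrac12\|v_k\|^2\\
&=W_k-W_{k+1}+\tfrac12\|v_k\|^2+(q_k,v_k)+\tfrac12\|p_k\|^2\\
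&\le W_k-W_{k+1}+2H_k+K_k.
\end{aligned}$$
Add $K_{k+1}$ to both sides and use $K_{k+1}\le H_k$ to get
$$E_{k+1}\le(W_k+K_k)-(W_{k+1}+K_{k+1})+4H_k.\tag{6}$$

Since $\|p_k+q_k\|^2\le4K_k$, both $|W_a|$ and $|W_b|$ are at most $2R\sqrt{E_a}$. Averaging (6) over the window, and using monotonicity and (5), gives
$$E_b\le\frac{4R\sqrt{E_a}}T+\frac{E_a}T+200(E_a-E_b)+\frac{50R^2}{T^2}.$$
The first term is at most $E_a/4+16R^2/T^2$. For $T\ge4$, the second is at most $E_a/4$. Thus
$$201E_b\le200.5\,E_a+66R^2/T^2,$$
which implies (1). ∎

### B. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* We may assume $E_0>0$. Let $\theta=1-1/804$, and for $0<s\le E_0$ let
$$R(s)=\sup\{\|x-x_*\|:x\in\mathcal X,\ \Phi(x)-\Phi_*\le s\}.$$
If $E_k\le s$, then $y_k$ and all later iterates lie within $R(s)$ of $x_*$. Since $3\cdot17^2\ge804$, inequality (1) gives
$$E_{k+T}\le\theta s\qquad\text{for }T=\max\{4,\lceil17R(s)/\sqrt s\,\rceil\}.\tag{7}$$

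In case (iii), $R(s)/\sqrt s\le\sqrt{2\kappa}$. The bound on the energy therefore contracts by $\theta$ within every $\lceil17\sqrt{2\kappa}\rceil$ stages, which proves the claim.

For the other cases, apply (7) successively with $s_j=\theta^jE_0$. For $0<\varepsilon<E_0$, we get $E_k\le\varepsilon$ as soon as
$$k\ge4\big(1+804\ln(E_0/\varepsilon)\big)+17\sum_{j:\,s_j>\varepsilon}R(s_j)/\sqrt{s_j}.$$
We have $R(s)\le R_0$ in case (i) and $R(s)\le(s/\sigma)^{1/\nu}$ in case (ii). By comparison with a geometric series, the sum is at most $CR_0/\sqrt\varepsilon$ and $C_\nu\sigma^{-1/\nu}\varepsilon^{-(\nu-2)/(2\nu)}$, respectively.

Choose $\varepsilon$ so that each of the two terms on the right is at most $k/2$. This gives (i) and (ii). If that choice has $\varepsilon\ge E_0$, the bound follows from monotonicity. ∎

*Proof of Proposition 1.* Fix $\mu\in(0,1)$ and put
$$\lambda(z)=\frac{1+\mu}2-\frac{1-\mu}4\big(z+z^{-1}\big),\qquad z_0=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$
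Then $\lambda(z_0)=0$, and $\lambda(e^{it})$ runs over $[\mu,1]$ as $t$ runs over $[0,\pi]$. The Poisson kernel of the unit disc at $z_0$ equals $\sqrt\mu/\lambda(e^{it})$.

The function $z^kP_k(\lambda(z))$ is a polynomial, so the logarithm of its modulus is subharmonic. Hence
$$k\ln z_0\le\ln C_\mu-\frac{k\sqrt\mu}\pi\int_0^\pi\frac{\omega(\lambda(e^{it}))}{\lambda(e^{it})}\,dt.$$
Divide by $k$ and let $k\to\infty$. Since $dt=d\lambda/\sqrt{(\lambda-\mu)(1-\lambda)}\ge d\lambda/\sqrt\lambda$, we obtain
$$\int_\mu^1\omega(\lambda)\lambda^{-3/2}\,d\lambda\le\frac\pi{\sqrt\mu}\ln\frac{1+\sqrt\mu}{1-\sqrt\mu}.$$
Letting $\mu\to0$ finishes the proof. ∎

### C. Proof of Theorem 2

We first show that a correctly tuned model tolerates geometrically decaying errors. Without errors, the accelerated rate of constant momentum under quadratic growth is known [23].

**Lemma C.1.** *Suppose that Assumptions 1, 2 and 4 hold, $0<\eta\le1/L$ and $0<\gamma\le\sqrt{\eta\mu}$. Given $\xi_0,\dots,\xi_{n-1}\in\mathcal X$, put*
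$$y_{j+1}=\Pi(\xi_j-\eta\nabla\Phi(\xi_j)),\qquad y_0=y_1,\qquad v_j=y_j-y_{j-1}.$$
*Let $\epsilon_j=\epsilon_0e^{-\gamma j/100}$. Suppose that $\operatorname{dist}(\xi_0,\mathcal X_*)\le\epsilon_0$ and*
$$|\xi_j-\Pi(y_j+(1-\gamma)v_j)|\le\epsilon_j\qquad(1\le j<n).$$
*Then $\operatorname{dist}(y_j,\mathcal X_*)+|v_j|\le100\,\epsilon_j/\gamma^2$ for $1\le j\le n$.*

*Proof.* Note that $\gamma\le1$. Write $f_j=\eta(\Phi(y_j)-\Phi_*)$ and $\rho_j=\operatorname{dist}(y_j,\mathcal X_*)$, and define
$$U_j=f_j+\tfrac12|v_j|^2,\qquad Z_j=f_j+\tfrac12(\rho_j^2-\rho_{j-1}^2),\qquad V_j=U_j+\tfrac\gamma5Z_j.$$
Assumption 4 gives $f_j\ge\gamma^2\rho_j^2/2$. Hence $\gamma\rho_j+|v_j|\le2\sqrt{U_j}$ and $\gamma\rho_j|v_j|\le U_j$. Since $|\rho_j-\rho_{j-1}|\le|v_j|$, we have $|Z_j|\le U_j+\rho_j|v_j|\le2U_j/\gamma$. Therefore
$$\tfrac35U_j\le V_j\le\tfrac75U_j.$$

Let $1\le j<n$. Lemma 1 with $z=\xi_j$, together with nonexpansiveness, gives for all $u\in\mathcal X$
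$$\eta(\Phi(y_{j+1})-\Phi(u))\le\tfrac12\big(|y_j+(1-\gamma)v_j-u|+\epsilon_j\big)^2-\tfrac12|y_{j+1}-u|^2.\tag{8}$$
Taking $u=y_j$ yields
$$U_{j+1}\le U_j-\tfrac\gamma2|v_j|^2+\epsilon_j|v_j|+\tfrac12\epsilon_j^2.\tag{9}$$

Next let $u$ be the point of $\mathcal X_*$ nearest to $y_j$. From $\rho_{j-1}\le|y_j-u-v_j|$ we get
$$\langle y_j-u,v_j\rangle\le\tfrac12(\rho_j^2-\rho_{j-1}^2)+\tfrac12|v_j|^2.$$
Also $\gamma\rho_j|v_j|\le\frac12f_j+|v_j|^2$ and $|y_{j+1}-u|\ge\rho_{j+1}$. Substituting these into (8) yields
$$Z_{j+1}\le Z_j-\tfrac12U_j+\tfrac94|v_j|^2+\epsilon_j(\rho_j+|v_j|)+\tfrac12\epsilon_j^2.\tag{10}$$

Add $\gamma/5$ times (10) to (9), and then use $2\epsilon_j\sqrt{U_j}\le\gamma U_j/20+20\epsilon_j^2/\gamma$:
$$V_{j+1}\le V_j-\tfrac\gamma{10}U_j+2\epsilon_j\sqrt{U_j}+\epsilon_j^2\le\big(1-\tfrac\gamma{28}\big)V_j+21\epsilon_j^2/\gamma.$$
Lemma 1 gives $U_1=f_1\le\epsilon_0^2/2$. Since $\epsilon_{j+1}^2\ge(1-\gamma/50)\epsilon_j^2$, induction shows that $V_j\le1400\,\epsilon_j^2/\gamma^2$. Finally,
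$$\rho_j+|v_j|\le2\sqrt{U_j}/\gamma\le100\,\epsilon_j/\gamma^2.\qquad∎$$

*Proof of Theorem 2.* By (2), some model $m$ has parameters
$$\eta\in\big(\tfrac1{2L},\tfrac1L\big],\qquad\gamma\in\big(\tfrac12\sqrt{\eta\mu},\sqrt{\eta\mu}\,\big],\qquad\ell\in[d,2d).$$
Its rate satisfies $\lambda_m\ge1/(600d\sqrt\kappa)$. Since $\ell\ge d$, its recommendations are always available. They are constant on each block $j\ell\le k<(j+1)\ell$, and we denote their stack by $c_j$. Write $r=r_m$.

We prove by induction on $k$ that
$$|x^i_k-\hat x^i_m(k)|\le r(k)\qquad\text{for all }i.\tag{11}$$
This is clear for $k=0$. Let $k\ge1$, assume (11) at all earlier stages, and put $n=\lfloor k/\ell\rfloor$.

*Step 1: the past play is close to $\mathcal X_*$ and to $c_n$.* Lemma C.1 applies with $\xi_j=x_{j\ell}$ and $\epsilon_j=Br(j\ell)$, because $\sqrt N\le B$. Put $\sigma_j=100B^3r(j\ell)$. For $1\le j\le n$, we have $c_j=\Pi(y_j+(1-\gamma)v_j)$, so the lemma gives
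$$|v_j|\le\sigma_j,\qquad|c_j-y_j|\le\sigma_j,\qquad\operatorname{dist}(c_j,\mathcal X_*)\le\sigma_j.$$
The last two bounds also hold for $j=0$. Indeed $c_0=x_0$, and Lemma 1 gives $|x_0-y_0|\le2\operatorname{dist}(x_0,\mathcal X_*)\le2B$.

It follows that $|c_{j+1}-c_j|\le3\sigma_j$ for $j<n$. Summing the geometric series gives $|c_j-c_n|\le303B\sigma_j$.

A stage $t<k$ in block $j$ satisfies $r(j\ell)\le1.02\,r(t)$ and $|x_t-c_j|\le Br(t)$. Since $B\ge2^{10}$, we conclude that
$$\operatorname{dist}(x_t,\mathcal X_*)\le B^4r(t),\qquad|x_t-c_n|\le B^6r(t)\qquad(t<k).\tag{12}$$

*Step 2: the later models recommend points close to $c_n$.* For any model $h$, the map $x\mapsto\Pi(x-\eta_h\nabla\Phi(x))$ is $(1+B^2)$-Lipschitz and fixes every point of $\mathcal X_*$. It therefore moves $x$ by at most $(2+B^2)\operatorname{dist}(x,\mathcal X_*)$. By (12),
$$|G_h(t)-c_n|\le3B^6r(t)\qquad(t<k).$$

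Let $h>m$. Take $t'$ as in (3), or $t'=0$ if $k<\ell_h$. Since $c_n$ is feasible and $r$ is decreasing, (3) gives
$$|\hat x_h(k)-c_n|\le9B^6r(t').$$
For $k<\ell_h$, the same bound follows directly from (12). Moreover, $t'>k-3\ell_h$ and $\lambda_m\ge\lambda_h$, so
$$r(t')\le B^{7(h-1)}e^{-\lambda_ht'}\le e^{0.03}B^{-7}r_h(k).$$

*Step 3: the later models do not intervene.* After player $i$ has processed model $m$, its point $w$ satisfies $|w-c^i_n|\le r(k)\le r(t')$. For each $h>m$, Step 2 gives
$$|w-\hat x^i_h(k)|\le10B^6r(t')\le r_h(k).$$
None of the remaining projections moves $w$. This proves (11) at stage $k$.

The bounds of Step 1 now hold for all $n$. Hence $(c_n)$ is a Cauchy sequence, and its limit $x_\infty$ lies in $\mathcal X_*$. Letting $k\to\infty$ in (12) gives
$$|x_t-x_\infty|\le B^6r(t)\le B^{7M+6}e^{-\lambda_mt},$$
which is the stated bound. ∎
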